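\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathsf{K}}
\newcommand{\hK}{\widehat{\mathsf{K}}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CELU}{\mathbf{CELU}}
\newcommand{\SCU}{\mathsf{SCU}}
\newcommand{\SCL}{\mathsf{SCL}}
\newcommand{\gr}{\mathrm{gr}}
\newcommand{\md}{\mathrm{md}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\ax}[1]{(\mathtt{#1})}
\renewcommand{\phi}{\varphi}
\renewcommand{\leq}{\leqslant}
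\renewcommand{\geq}{\geqslant}

\title{Ideal Understanding by Finite Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To understand something ideally is to meet infinitely many explanatory standards. Must reasoning about ideal understanding be infinite too? Wei's comparative epistemic logic of understanding has been axiomatized with an infinitary rule, and decidability has been established only for its fragments with a fixed finite number of levels. We treat the full logic. For every set $\Lambda$ of self-evident tautologies, the infinitary rule can be replaced by one decidable family of axioms. The resulting finitary calculus is weakly complete for the intended models, and strongly complete when nonstandard degrees are admitted. With two or more agents, no schemas of bounded modal depth are complete over the same finitary rules. The full logic has the finite model property and is decidable whenever derivability from $\Lambda$ and finitely many premises by modus ponens is decidable. If that relation is in PSPACE and there are at least two agents, satisfiability is PSPACE-complete, even with levels written in binary.
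\end{abstract}

\section{Introduction}

\emph{Why are the sides of this triangle equal, and why are its angles?} Suppose that Ann understands why the sides are equal better than Bob does, while Bob understands why the angles are equal at least as well as Ann does. Suppose also that Ann has ideal understanding of why equal sides imply equal angles, and that Bob has ideal understanding of the converse. Each report sounds harmless. Yet if an ideally understood implication passes understanding on without loss, they cannot all be true. Ann's grasp of the angles is at least as good as her grasp of the sides. This exceeds Bob's grasp of the sides, which is at least as good as his grasp of the angles, which in turn matches or exceeds Ann's.

The argument is short, and it mentions no particular level of understanding. In the logic of \cite{wei2026}, where such reports can be expressed, the natural derivation is infinite. It goes round the circle once for each level, concludes by an infinitary rule that Bob's understanding is ideal, and observes that nobody can surpass ideal understanding. We show that this detour can always be avoided. Circles of the same kind, possibly spread over many epistemic alternatives, account for everything that the infinitary rule adds to the theorems of the logic.

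\subsection{Background and Related Work}

Xu, Wang and Studer \cite{xu2021} analyse knowing why as having one explanation that works throughout the agent's epistemic alternatives. Their models adapt those of justification logic \cite{fitting2005}, and a parameter $\Lambda$ specifies the tautologies that count as self-evident. Wei \cite{wei2024} studies a spectrum of understanding modalities based on ordered explanations.

Our starting point is Wei's language $\CELU$ \cite{wei2026}. It has modalities $\U_i^n$ for understanding at level $n$, a modality $\U_i^\omega$ for ideal understanding, and a connective $(i\succ j)\phi$ for better understanding. The main results of that paper fall into two groups. Each fragment $\CELU^\kappa$, with levels $1,\dots,\kappa$ only, has a strongly complete finitary calculus, and is decidable under an effectiveness assumption on $\Lambda$. The full language is non-compact and has a strongly complete infinitary calculus $\SCU$. No decision procedure or finitary calculus is given for the full language, and no complexity bound for any fragment. The gap matters because comparison is eliminable in each $\CELU^\kappa$ but not in $\CELU$.

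We borrow several ideas. Extending finite explanatory data by a least closure is standard in justification logic \cite{mkrtychev1997}, and the inequality that governs degrees under modus ponens is that of possibilistic logic \cite{dubois1994}. The order constraints we must solve are of the kind studied as AND/OR precedence constraints \cite{moehring2004} and as min-closed temporal constraints \cite{bodirsky2010}. From there comes the method of removing minimal elements layer by layer until either nothing or a generalized cycle remains. Our axioms are sound for the same reason as cyclic proofs by infinite descent \cite{brotherston2011}. The decision procedure is a depth-first search in the manner of \cite{ladner1977,halpern1992}, and the drop to NP at bounded depth parallels \cite{halpern1995}.

Numerical comparisons between neighbouring worlds also occur in description logics with concrete domains, where there are PSPACE results \cite{lutz2002} and an EXPTIME bound for a logic over the integers \cite{labai2020}. Within epistemic logic, Wang \cite{wang2026} proves weak completeness and decidability for knowing value with successor arithmetic. A particular feature of $\CELU$ is that it has no connective for comparing one agent's degrees for two different formulas. A complete calculus must reach such comparisons indirectly.

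\subsection{Framework and Contributions}

We keep the language, the models and the finitary axioms of \cite{wei2026}. The new ingredient is a \emph{ladder}: a finite list of understanding claims, located on a finite tree of worlds, each supported by other claims in the list. The support may be circular, provided that every circle passes through a strict comparison. Our axiom says that all claims on a ladder hold at the ideal level.

There are three main results. First, for every $\Lambda$, replacing the infinitary rule by the ladder axioms gives a finitary calculus with exactly the valid formulas as theorems (Theorem~\ref{thm:complete}). Non-compactness rules out strong completeness for the intended models, but strong completeness holds over nonstandard scales of degrees (Corollary~\ref{cor:strong}).

Second, with at least two agents the unbounded depth of the new axioms is unavoidable: over the same rules, no sound schemas of bounded modal depth are complete (Theorem~\ref{thm:depth}). With one agent, three additional schemas suffice (Corollary~\ref{cor:one}).

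Third, the full logic has the finite model property, and it is decidable if and only if its Horn fragment for knowing why is (Theorem~\ref{thm:decide}). The same theorem gives tight complexity bounds under assumptions on $\Lambda$. For the choice of $\Lambda$ suggested in \cite{xu2021,wei2026}, satisfiability is NP-complete with one agent and PSPACE-complete with more. This holds although short formulas can force exponentially large finite degrees (Proposition~\ref{prop:exp}).

Section~\ref{sec:semantics} recalls the logic and gives it a numerical semantics. Section~\ref{sec:axioms} introduces the calculus, proves soundness, and shows that bounded depth is insufficient. Section~\ref{sec:complete} establishes completeness and decidability, and Section~\ref{sec:conclusion} closes with open questions.

\section{Syntax and Semantics}\label{sec:semantics}

The first three definitions are taken from \cite{wei2026}.

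\begin{definition}
Let $P$ be a countably infinite set of letters and $I$ a nonempty countable set of agents. With $p\in P$, $i,j\in I$ and $\tau\in\N^+\cup\{\omega\}$, the formulas of $\CELU$ are
\[
\phi::=p\mid\neg\phi\mid(\phi\wedge\phi)\mid\K_i\phi\mid\U_i^\tau\phi\mid(i\succ j)\phi .
\]
\end{definition}

We write $\phi\to\psi$ for $\neg(\phi\wedge\neg\psi)$ and $\hK_i\phi$ for $\neg\K_i\neg\phi$, and we put
\[
(i\succeq j)\phi:=\K_i\phi\wedge\neg(j\succ i)\phi .
\]
The modal depth $\md(\phi)$ counts nested occurrences of $\K_i$, $\U_i^\tau$ and $(i\succ j)$. Throughout, $\Lambda$ is a fixed set of instances of propositional tautologies, arbitrary unless we say otherwise. We write $X\vdash_\Lambda\phi$ if $\phi$ lies in the closure of $X\cup\Lambda$ under modus ponens.

\begin{definition}
A \emph{graded model} is a tuple $\M=(W,\{R_i\},V,E,\gr,\{\Ex_i\})$. Here $W$ is nonempty, each $R_i$ is an equivalence relation on $W$, and $V$ is a valuation. The set $E$ of explanations has operations $\cdot$, $+$, $!$ and a constant $c$. The map $\gr:E\to\N$ satisfies:
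\begin{itemize}
\item $\gr(c)=1$ and $\gr(t\cdot s)\geq\min\{\gr(t),\gr(s)\}$;
\item $\gr(t+s)$ is smaller than $\min\{\gr(t),\gr(s)\}$ if this minimum is positive, and is $0$ otherwise;
\item $\gr(!t)$ is $2$ if $\gr(t)\geq1$, and is $0$ otherwise.
\end{itemize}
The maps $\Ex_i:E\times\CELU\to2^W$ satisfy:
\begin{align*}
&\Ex_i(t,\phi\to\psi)\cap\Ex_i(s,\phi)\subseteq\Ex_i(t\cdot s,\psi),
&&\Ex_i(t,\phi)\cup\Ex_i(s,\phi)\subseteq\Ex_i(t+s,\phi),\\
&\Ex_i(c,\lambda)=W\text{ for }\lambda\in\Lambda,
&&\Ex_i(t,\K_i\phi)\subseteq\Ex_i(!t,\K_i\phi).
\end{align*}
\end{definition}

\begin{definition}[Truth conditions]\label{def:truth}
Letters, Boolean connectives and $\K_i$ have their usual clauses. An explanation $t$ is a \emph{witness} for $i$ and $\phi$ at $w$ if $\M,w\vDash\K_i\phi$ and $v\in\Ex_i(t,\phi)$ whenever $wR_iv$. Let $\deg_i(w,\phi)\in\N\cup\{\omega\}$ be the supremum of the grades of such witnesses, or $0$ if there is none. Then
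\begin{align*}
\M,w\vDash\U_i^\tau\phi&\iff\deg_i(w,\phi)\geq\tau,\\
\M,w\vDash(i\succ j)\phi&\iff\deg_i(w,\phi)>\deg_j(w,\phi)\text{ and }\M,w\vDash\K_j\phi .
\end{align*}
\end{definition}

Unless qualified, validity and satisfiability refer to graded models. Truth depends on explanations only through the degrees, so we first determine which assignments of degrees can occur.

\begin{definition}[Degree models]
A \emph{scale} is a linear order $D$ with $\N$ as an initial segment and with a greatest element $\omega\notin\N$. The \emph{standard} scale is $\N\cup\{\omega\}$. Let $C$ be a set of formulas closed under subformulas. A map $\delta:C\to D$ is \emph{$i$-coherent} if:
\begin{itemize}
\item[(C1)] $\delta(\psi)\geq\min\{\delta(\phi\to\psi),\delta(\phi)\}$ whenever $\phi\to\psi\in C$;
\item[(C2)] $\delta(\K_i\phi)\neq1$ whenever $\K_i\phi\in C$;
\item[(C3)] $\delta(\psi)\geq1$ whenever $\psi\in C$ and $\{\phi\in C\mid\delta(\phi)\geq1\}\vdash_\Lambda\psi$.
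\end{itemize}
A \emph{degree model} over $D$ is a tuple $(W,\{R_i\},V,\{d_i\})$, with $W,R_i,V$ as before, in which each $d_i(w,\cdot):\CELU\to D$ is $i$-coherent and depends only on the $R_i$-class of $w$. Truth is defined by the clauses of Definition~\ref{def:truth}, where now $\deg_i(w,\phi)$ is $d_i(w,\phi)$ if $\K_i\phi$ holds at $w$, and $0$ otherwise.
\end{definition}

When $C=\CELU$ and (C1) holds, (C3) just says that $\delta(\lambda)\geq1$ for all $\lambda\in\Lambda$. Knowledge includes the tautologies and is closed under modus ponens. Hence, in a degree model, $\deg_i(w,\cdot)$ is itself $i$-coherent and depends only on the $R_i$-class of $w$. We shall often use two consequences of the definitions:
\begin{equation}\label{eq:basic}
\begin{aligned}
\M,w\vDash\U_i^\omega(\phi\to\psi)&\ \Longrightarrow\ \deg_i(w,\psi)\geq\deg_i(w,\phi),\\
\M,w\vDash(i\succeq j)\phi&\ \Longrightarrow\ \deg_i(w,\phi)\geq\deg_j(w,\phi).
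\end{aligned}
\end{equation}

\begin{lemma}\label{lem:repr}
For every graded model there is a standard degree model with the same $W,R_i,V$, the same degrees, and the same true formulas at each world. The converse also holds.
\end{lemma}

\begin{proof}
Given a graded model, put $d_i:=\deg_i$. This depends only on the $R_i$-class, and is positive only for known formulas. If $t$ and $s$ are witnesses for $\phi\to\psi$ and $\phi$, then $t\cdot s$ is a witness for $\psi$, which gives (C1). If $t$ is a witness of positive grade for $i$ and $\K_i\phi$, then $!t$ is one of grade $2$, which gives (C2). Since $c$ is a witness for every $\lambda\in\Lambda$, (C3) holds. Truth and degrees agree by induction on formulas.

Given a standard degree model, let $E:=\N$, let $\gr$ be the identity, and put
\[
c:=1,\qquad t\cdot s:=\min\{t,s\},\qquad t+s:=\max\{0,\min\{t,s\}-1\},\qquad !t:=2\min\{t,1\}.
\]
The grade constraints hold. Define $\Ex_i(t,\phi):=\{w\mid t\leq d_i(w,\phi)\}$. The conditions for $\cdot$, $!$ and $c$ follow from (C1), (C2) and (C3), respectively. The condition for $+$ holds because $t+s\leq\min\{t,s\}$. If $\K_i\phi$ holds at $w$, the witnesses are exactly the natural numbers $t\leq d_i(w,\phi)$. So truth and degrees again agree by induction.
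\end{proof}

\begin{lemma}\label{lem:extend}
Let $C$ be closed under subformulas. Every $i$-coherent $\delta:C\to\N\cup\{\omega\}$ extends to an $i$-coherent map on $\CELU$ that is at most $2$ outside $C$.
\end{lemma}

\begin{proof}
Let $Y$ be the closure of $\Lambda\cup\{\phi\in C\mid\delta(\phi)\geq1\}$ under modus ponens. Put $d:=\delta$ on $C$. For $\psi\notin C$, let $d(\psi)$ be $0$ if $\psi\notin Y$, $2$ if $\psi\in Y$ has the form $\K_i\chi$, and $1$ otherwise. By (C3) for $\delta$, we have $d(\psi)\geq1$ iff $\psi\in Y$. Thus $d$ satisfies (C2) and (C3), and it satisfies (C1) whenever the minimum there is at most $1$. If the minimum is at least $2$, then $\phi\to\psi\in C$, since an implication does not have the form $\K_i\chi$. In that case (C1) for $\delta$ applies.
\end{proof}

One might hope that degrees beyond those named in a formula could be merged into a few. The next proposition shows that they cannot. It uses the halving recursion familiar from Savitch's theorem \cite{savitch1970}.

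\begin{proposition}\label{prop:exp}
Let $a\neq b$ be agents. For each $k$ there is a satisfiable formula of length $O(k)$, with no finite level index, whose truth at a world $w$ of a graded model implies $2^k\leq\deg_a(w,q)<\omega$.
\end{proposition}

\begin{proof}
We use letters $p,q,r_a,r_b,g_a,g_b$. For $\{i,j\}=\{a,b\}$ define
\begin{align*}
\gamma^i_0:={}&\hK_i\bigl((j\succ i)p\wedge\U_j^\omega(p\to q)\wedge(i\succeq j)q\bigr),\\
\gamma^i_{k+1}:={}&\K_i(g_i\to\gamma^j_k)\wedge\hK_i\bigl(g_i\wedge(j\succeq i)p\wedge\U_j^\omega(q\to r_i)\wedge(i\succeq j)r_i\bigr)\\
&\wedge\hK_i\bigl(g_i\wedge(j\succeq i)r_i\wedge\U_j^\omega(r_i\to p)\wedge(i\succeq j)q\bigr).
\end{align*}
We claim that if $\gamma_k^i$ holds at $w$, then $\deg_i(w,p)$ is finite and $\deg_i(w,p)+2^k\leq\deg_i(w,q)$. For $k=0$ this follows from \eqref{eq:basic}. For the step, let $v$ and $u$ be worlds supplied by the two diamonds. Both satisfy $\gamma_k^j$. By \eqref{eq:basic} and the induction hypothesis,
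\begin{align*}
\deg_i(w,p)+2^k&\leq\deg_j(v,p)+2^k\leq\deg_j(v,q)\leq\deg_i(w,r_i),\\
\deg_i(w,r_i)+2^k&\leq\deg_j(u,p)+2^k\leq\deg_j(u,q)\leq\deg_i(w,q),
\end{align*}
where $\deg_j(v,p)$ and $\deg_j(u,p)$ are finite. This proves the claim. It remains to satisfy $\gamma_k^a\wedge\neg\U_a^\omega q$.

We build a degree model in which $p,q,r_a,r_b$ are true everywhere. To \emph{expand} $(w,i,k,x)$, put $d_i(w,p):=x$ and $d_i(w,q):=x+2^k$, and proceed as follows.
\begin{itemize}
\item If $k=0$, add a world $v$ to the $i$-class of $w$. Put $d_j(v,p)=d_j(v,q):=x+1$ and $d_j(v,p\to q):=\omega$.
\item If $k>0$, let $y:=x+2^{k-1}$. Add worlds $v,u$ to the $i$-class of $w$, with $g_i$ true and $g_j$ false at both. Put $d_i(w,r_i)=d_j(v,r_i)=d_j(u,r_i):=y$ and $d_j(v,q\to r_i)=d_j(u,r_i\to p):=\omega$. Then expand $(v,j,k-1,x)$ and $(u,j,k-1,y)$.
\end{itemize}
Start by expanding $(w,a,k,2)$ at a world where $g_a,g_b$ are false. Values are shared across classes, unspecified classes are singletons, and unspecified values are $2$. All values are at least $2$, and each implication with a larger value has antecedent and consequent of equal value. So coherence holds. By induction on $k$, expanding $(w,i,k,x)$ makes $\gamma_k^i$ true at $w$; note that $g_i$ is false at $w$ itself. The initial world has $\deg_a(w,q)=2+2^k$, and Lemma~\ref{lem:repr} finishes the proof.
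\end{proof}

\section{Axiomatization}\label{sec:axioms}

We begin with the part of Wei's system $\SCU$ that remains when its infinitary rule is deleted.

\begin{definition}[Base calculus]
The calculus $\SCU^-$ has as axioms the propositional tautologies, the S5 axioms for each $\K_i$, and the following, where $n,m\in\N^+$ and $\tau\in\N^+\cup\{\omega\}$:
\begin{alignat*}{2}
\ax{DISTU}&\quad\U_i^n(\phi\to\psi)\to(\U_i^n\phi\to\U_i^n\psi)\\
\ax{DEG}&\quad\U_i^\tau\phi\to\U_i^m\phi&&\quad(\tau>m)\\
\ax{UYK}&\quad\U_i^n\phi\to\K_i\phi\\
\ax{4^*}&\quad\U_i^n\phi\to\K_i\U_i^n\phi\\
\ax{KYU}&\quad\U_i^1\K_i\phi\to\U_i^2\K_i\phi\\
\ax{UYC0}&\quad\U_i^1\phi\wedge\K_j\phi\wedge\neg\U_j^1\phi\to(i\succ j)\phi\\
\ax{UYC}&\quad\U_i^n\phi\wedge\U_j^m\phi\wedge\neg\U_j^{m+1}\phi\to(i\succ j)\phi&&\quad(n>m)\\
\ax{CMP1}&\quad(i\succ j)\phi\to\U_i^1\phi\wedge\K_j\phi\\
\ax{CMPn}&\quad(i\succ j)\phi\wedge\U_j^n\phi\to\U_i^{n+1}\phi\\
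\ax{CMP\omega}&\quad(i\succ j)\phi\to\neg\U_j^\omega\phi
\end{alignat*}
Its rules are modus ponens $\ax{MP}$, necessitation $\ax{N}$ for each $\K_i$, and $\ax{NE}$, which yields $\U_i^1\lambda$ for $\lambda\in\Lambda$.
\end{definition}

To state the new axioms we need formulas that describe several worlds at once.

\begin{definition}[Charts and ladders]\label{def:ladder}
A \emph{chart} is a finite undirected tree $T$ in which each edge carries an agent and each node $u$ carries a finite set $L(u)$ of formulas. For a node $t$, root the tree at $t$ and define, from the leaves upwards,
\[
\chi_u:=\bigwedge L(u)\ \wedge\bigwedge\{\hK_i\chi_v\mid v\text{ is a child of }u\text{ along an $i$-edge}\}.
\]
Put $\ch(T,t):=\chi_t$. A \emph{position} is a triple $(t,i,\phi)$ of a node, an agent and a formula. A \emph{ladder} on $T$ is a finite sequence of positions in which every entry $(t,i,\phi)$ meets at least one of these conditions:
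\begin{itemize}
\item[(L1)] $\U_i^\omega\phi\in L(t)$;
\item[(L2)] for some $\psi$, both $(t,i,\psi\to\phi)$ and $(t,i,\psi)$ occur earlier;
\item[(L3)] for some $u$ joined to $t$ by an $i$-edge, $(u,i,\phi)$ occurs earlier;
\item[(L4)] for some $j$, $(i\succeq j)\phi\in L(t)$ and $(t,j,\phi)$ occurs earlier;
\item[(L5)] for some $j$, $(i\succ j)\phi\in L(t)$ and $(t,j,\phi)$ occurs \emph{anywhere} in the sequence.
\end{itemize}
\end{definition}

\begin{definition}[Ladder calculus]
The calculus $\SCL$ extends $\SCU^-$ by the axioms
\[
\ax{LAD}\quad\ch(T,t)\to\U_i^\omega\phi,\qquad\text{where $(t,i,\phi)$ occurs in a ladder on $T$.}
\]
We write $\Sigma\vdash_\SCL\phi$ if $\bigwedge\Sigma_0\to\phi$ is a theorem for some finite $\Sigma_0\subseteq\Sigma$.
\end{definition}

Being an instance of $\ax{LAD}$ is decidable. A formula can be read as describing a chart in only finitely many ways. Repeated entries can be deleted from a ladder, and by induction along the sequence each entry uses only subformulas and agents of the chart formula. So a finite search suffices.

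To revisit Ann and Bob, let $p$ and $q$ say that the sides and the angles, respectively, are equal. Take one node $t$, labelled with
\[
(a\succ b)p,\qquad(b\succeq a)q,\qquad\U_a^\omega(p\to q),\qquad\U_b^\omega(q\to p).
\]
The sequence $(t,a,p\to q)$, $(t,b,q\to p)$, $(t,a,p)$, $(t,a,q)$, $(t,b,q)$, $(t,b,p)$ is a ladder. Its third entry refers forward to its last, as (L5) permits. Thus $\ax{LAD}$ gives $\U_b^\omega p$, which contradicts $\ax{CMP\omega}$.

\begin{proposition}\label{prop:derived}
The following are theorems of $\SCL$:
\begin{alignat*}{2}
\ax{DISTU_\omega}&\quad\U_i^\omega(\phi\to\psi)\to(\U_i^\omega\phi\to\U_i^\omega\psi)\\
\ax{5^*_\omega}&\quad\neg\U_i^\omega\phi\to\K_i\neg\U_i^\omega\phi\\
\ax{IRREF}&\quad\neg(i\succ i)\phi
\end{alignat*}
\end{proposition}

\begin{proof}
For the first, label a single node with the two antecedents and use (L1) and (L2). For the second, join an unlabelled node by an $i$-edge to a node labelled $\U_i^\omega\phi$. Then (L1) and (L3) give $\hK_i\U_i^\omega\phi\to\U_i^\omega\phi$, and we contrapose. For the third, label a single node $t$ with $(i\succ i)\phi$. The one-entry sequence $(t,i,\phi)$ is a ladder by (L5), and $\ax{CMP\omega}$ applies.
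\end{proof}

\begin{theorem}[Soundness for $\SCL$]\label{thm:sound}
Every theorem of $\SCL$ holds throughout every degree model, over any scale. In particular, it is valid over graded models.
\end{theorem}

\begin{proof}
Coherence of $\deg_i$ gives $\ax{DISTU}$, $\ax{KYU}$ and $\ax{NE}$, and its constancy on classes gives $\ax{4^*}$. The other axioms of $\SCU^-$ follow from the truth clauses, because $n+1$ is the immediate successor of $n$ in every scale, $0$ is least and $\omega$ is greatest. The rules $\ax{MP}$ and $\ax{N}$ are sound as usual.

For $\ax{LAD}$, suppose that $\ch(T,t)$ holds at $w$. Choosing worlds for the diamonds gives a map $f$ from nodes to worlds such that $f(t)=w$, each $L(u)$ holds at $f(u)$, and the ends of each $i$-edge go to $R_i$-related worlds. Give each entry $(u,i,\phi)$ of the ladder the value $\deg_i(f(u),\phi)$. Let $x$ be the least of these finitely many values, and consider the first entry with value $x$. All earlier entries have values above $x$. So this entry cannot meet (L2), by (C1); nor (L3), by constancy on classes; nor (L4), by \eqref{eq:basic}. It cannot meet (L5), since some entry would then have a value below $x$. Hence it meets (L1), and $x=\omega$. Thus all entries have value $\omega$. The final assertion follows from Lemma~\ref{lem:repr}.
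\end{proof}

The axioms $\ax{LAD}$ have arbitrarily large modal depth. We now show that this is necessary. For $k\geq1$, let $\mathsf H_k$ have the rules $\ax{MP}$, $\ax{N}$, $\ax{NE}$ and, as axioms, all substitution instances of \emph{all} valid formulas of modal depth at most $k$.

\begin{theorem}[No axiomatization of bounded depth]\label{thm:depth}
Suppose $|I|\geq2$. For every $k\geq1$, some valid formula is not a theorem of $\mathsf H_k$. In particular, $\SCU^-$ is incomplete, and it remains so after finitely many sound schemas are added, even schemas with agents and levels as parameters.
\end{theorem}

\begin{proof}
We stretch the circle of Ann and Bob along a path. Fix agents $a\neq b$ and put
\begin{align*}
\varepsilon&:=(a\succeq b)p\wedge(b\succeq a)p\wedge(a\succeq b)q\wedge(b\succeq a)q,\\
\theta_0&:=\U_b^\omega(q\to p),\qquad\theta_{n+1}:=\hK_b\bigl(\varepsilon\wedge\hK_a(\varepsilon\wedge\theta_n)\bigr),\\
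\zeta_k&:=(a\succ b)p\wedge(b\succeq a)q\wedge\U_a^\omega(p\to q)\wedge\theta_k .
\end{align*}
Where $\varepsilon$ holds, $a$ and $b$ have the same degree for $p$, and the same degree for $q$. So, by \eqref{eq:basic} and induction, $\theta_n$ implies $\deg_b(w,p)\geq\deg_b(w,q)$. At a world satisfying $\zeta_k$ we would have
\[
\deg_b(w,q)\geq\deg_a(w,q)\geq\deg_a(w,p)>\deg_b(w,p)\geq\deg_b(w,q).
\]
Hence $\neg\zeta_k$ is valid. We define a relation $\Vdash$ that respects $\mathsf H_k$ but makes $\zeta_k$ true somewhere.

Let $W:=\{0,\dots,2k\}$, with all letters true everywhere. The classes of $a$ and $b$ are
\[
a:\ \{0\},\{1,2\},\dots,\{2k-1,2k\};\qquad b:\ \{0,1\},\dots,\{2k-2,2k-1\},\{2k\}.
\]
Other agents have singleton classes. Use the scale $\N\cup\{*,\omega\}$, where $n<*<\omega$ for all $n\in\N$. Put $e_i(w,p)=e_i(w,q):=*$ for $i\in\{a,b\}$ and all $w$. Put $e_a(0,p\to q)=e_b(2k,q\to p):=\omega$, and let all other values be $2$. Define $\Vdash$ by the recursive clauses for a degree model with $d_i=e_i$, with one exception: we stipulate that $0\Vdash(a\succ b)p$. Then $\varepsilon$ holds at $1,\dots,2k$, so $2k-2n\Vdash\theta_n$ for $n\leq k$. Hence $0\Vdash\zeta_k$.

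The formulas that hold everywhere under $\Vdash$ are closed under $\ax{MP}$ and $\ax{N}$. They include the conclusions of $\ax{NE}$, because tautologies hold everywhere and all values are at least $2$. It remains to show that $w\Vdash\sigma\alpha$ for every world $w$, substitution $\sigma$, and valid $\alpha$ with $\md(\alpha)\leq k$.

Let $\ell\geq2$ bound the finite indices in $\alpha$. For each endpoint $z\in\{0,2k\}$ we define standard values $e^z$ that imitate $\Vdash$ away from $z$.
\begin{itemize}
\item For $e^0$, replace every $*$ by $\ell+1$.
\item For $e^{2k}$, replace $*$ by $\ell+2$ in $e_a(0,p)$ and in all values of $q$, and by $\ell+1$ in the remaining values of $p$. Also lower $e_b(2k,q\to p)$ to $2$.
\end{itemize}
Both assignments are constant on classes, satisfy (C1), and have all values at least $2$. For $v\neq z$, all $i,j,\chi$, and $\tau\in\{1,\dots,\ell,\omega\}$, inspection gives
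\begin{equation}\label{eq:imitate}
\begin{aligned}
e^z_i(v,\chi)\geq\tau&\iff e_i(v,\chi)\geq\tau,\\
e^z_i(v,\chi)>e^z_j(v,\chi)&\iff e_i(v,\chi)>e_j(v,\chi)\ \text{ or }\ (v,i,j,\chi)=(0,a,b,p).
\end{aligned}
\end{equation}
Let $\M^z$ have the same worlds and relations. Make a letter $r$ true at $v$ iff $v\Vdash\sigma r$, and put $d_i(v,\beta):=e_i^z(v,\sigma\beta)$. This is a standard degree model: (C1) holds since $\sigma$ commutes with $\to$, and (C2) and (C3) hold since all values are at least $2$.

We claim that, for subformulas $\beta$ of $\alpha$ and worlds $v$ with $|v-z|\geq\md(\beta)$,
\[
\M^z,v\vDash\beta\iff v\Vdash\sigma\beta .
\]
Letters and Boolean connectives are immediate. Let $\beta$ be a modal formula with argument $\gamma$. Then $v\neq z$, and all worlds related to $v$ are at distance at least $\md(\gamma)$ from $z$. By induction, $\M^z,v\vDash\K_i\gamma$ iff $v\Vdash\K_i\sigma\gamma$, for every $i$. This settles the case of $\K_i$ and, by the first line of \eqref{eq:imitate}, the case of $\U_i^\tau$. In both structures, a comparison holds iff both agents know its argument and the respective side of the second line of \eqref{eq:imitate} holds. This settles the last case.

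Every $w$ is at distance at least $k$ from some endpoint $z$. Since $\alpha$ is valid, $\M^z,w\vDash\alpha$ by Lemma~\ref{lem:repr}, and so $w\Vdash\sigma\alpha$. Thus $\neg\zeta_k$ is not a theorem of $\mathsf H_k$. Finally, $\SCU^-$ extended by finitely many sound schemas is contained in some $\mathsf H_k$, since changing agents or levels does not change modal depth.
\end{proof}

\section{Completeness and Decidability}\label{sec:complete}

Completeness and decidability rest on the same finite description of a model. Fix a formula $\phi_0$. Let $C$ be its set of subformulas, $J$ its set of agents, and $h$ its modal depth. Let $\ell_0$ be the maximum of $2$ and its finite indices, and put $\nu:=|J|\cdot|C|+1$.

\begin{definition}\label{def:type}
A \emph{type} is a tuple $(X,(B_i,\delta_i)_{i\in J})$ such that $B_i\subseteq X\subseteq C$, and $\delta_i:C\to\N\cup\{\omega\}$ is $i$-coherent and vanishes outside $B_i$. The set $X$ must respect $\neg$ and $\wedge$ within $C$, and for modal formulas in $C$ we require
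\begin{align*}
\K_i\psi\in X&\iff\psi\in B_i,\\
\U_i^\tau\psi\in X&\iff\delta_i(\psi)\geq\tau,\\
(i\succ j)\psi\in X&\iff\delta_i(\psi)>\delta_j(\psi)\text{ and }\psi\in B_j .
\end{align*}
A \emph{type tree} is a rooted tree of height at most $h$, with agents from $J$ on its edges and a type $(X^t,(B_i^t,\delta_i^t)_{i\in J})$ at each node $t$, such that:
\begin{itemize}
\item[(T1)] $\phi_0$ belongs to $X^t$ at the root;
\item[(T2)] the two ends of an $i$-edge have the same pair $(B_i,\delta_i)$;
\item[(T3)] the children of a node $t$ of depth less than $h$ are indexed by the pairs $(i,\psi)$ with $\psi\in C\setminus B_i^t$ and with $i\in J$ not on the edge from the parent of $t$. The child $u$ for $(i,\psi)$ is attached by an $i$-edge and has $\psi\notin X^u$.
\end{itemize}
\end{definition}

Each node has fewer than $\nu$ children, so a type tree has at most $\nu^h$ nodes. Call a type, or a type tree, \emph{small} if all its finite values are at most $\ell_0+\nu^{h+1}$.

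\begin{lemma}[Truth Lemma]\label{lem:truth}
If $\phi_0$ has a type tree, then it is satisfied in a graded model whose worlds are the nodes of that tree.
\end{lemma}

\begin{proof}
For $i\in J$, let $R_i$ be the equivalence relation generated by the $i$-edges. By (T3), each $i$-class consists of a node not entered by an $i$-edge together with its children along $i$-edges. By (T2), the pair $(B_i,\delta_i)$ is constant on the class. For each class, extend $\delta_i$ to $d_i$ by Lemma~\ref{lem:extend}. Agents outside $J$ get singleton classes and the constant value $2$. Make $p$ true at $t$ iff $p\in X^t$. This defines a standard degree model $\M$.

We show by induction on $\psi\in C$ that
\[
\M,t\vDash\psi\iff\psi\in X^t\qquad\text{whenever }\mathrm{depth}(t)+\md(\psi)\leq h .
\]
Letters and Boolean connectives are immediate. Let $\psi$ be a modal formula with argument $\chi$, and let $i\in J$. All members of the $i$-class of $t$ have depth at most $\mathrm{depth}(t)+1$, so the induction hypothesis applies to $\chi$ at each of them. If $\chi\in B_i^t$, then $\chi\in B_i^u\subseteq X^u$ for every member $u$. If $\chi\notin B_i^t$, then the top node of the class, whose depth is at most $\mathrm{depth}(t)<h$, has a child $u$ in the class with $\chi\notin X^u$. Thus $\M,t\vDash\K_i\chi$ iff $\chi\in B_i^t$. As $\delta_i^t$ vanishes outside $B_i^t$, we get $\deg_i(t,\chi)=\delta_i^t(\chi)$. The three modal cases now follow from Definition~\ref{def:type}.

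By (T1), $\phi_0$ holds at the root. Apply Lemma~\ref{lem:repr}.
\end{proof}

To prove completeness we extract a type tree from maximal consistent sets. The difficulty is that such a set may contain $\U_i^n\psi$ for every $n$ without containing $\U_i^\omega\psi$. We must then invent a finite degree for $\psi$, and do so compatibly across the whole tree.

\begin{lemma}[Existence Lemma]\label{lem:exist}
If $\phi_0$ is $\SCL$-consistent, then it has a type tree.
\end{lemma}

\begin{proof}
For maximal $\SCL$-consistent sets, put $\Gamma R_i\Delta$ iff $\{\psi\mid\K_i\psi\in\Gamma\}\subseteq\Delta$. As usual for S5, this is an equivalence relation, related sets contain the same formulas $\K_i\psi$, and if $\K_i\psi\notin\Gamma$ then $\psi\notin\Delta$ for some $\Delta$ with $\Gamma R_i\Delta$.

Starting from a set that contains $\phi_0$, we can therefore build a tree $T$ with a maximal consistent set $\Gamma_t$ at each node, so that $i$-edges join $R_i$-related sets, and (T1) and (T3) hold for
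\[
X^t:=\Gamma_t\cap C,\qquad B_i^t:=\{\psi\in C\mid\K_i\psi\in\Gamma_t\}.
\]
We have $B_i^t\subseteq X^t$, and $B_i^t$ is the same at both ends of an $i$-edge. It remains to define $\delta_i^t$.

Make $T$ a chart by letting $L(t)$ consist of the members of $\Gamma_t$ of the forms $\U_i^\omega\psi$, $(i\succeq j)\psi$ and $(i\succ j)\psi$, with $i,j\in J$ and $\psi\in C$. Since each $R_i$ is symmetric, induction from the leaves gives
\begin{equation}\label{eq:chart}
\ch(T,t)\in\Gamma_t\quad\text{for every node }t .
\end{equation}
From now on, positions range over the finite set $T\times J\times C$. A set of positions is \emph{closed} if it contains each position whose premises under one of (L2), (L3), (L4) it contains.

\smallskip\noindent\emph{Step 1: the finite levels.}
Put $\lev(t,i,\psi):=\sup(\{0\}\cup\{n\in\N^+\mid\U_i^n\psi\in\Gamma_t\})$, with value $\infty$ if the set is unbounded. By $\ax{DEG}$, $\U_i^n\psi\in\Gamma_t$ iff $n\leq\lev(t,i,\psi)$. The comparison axioms give two facts.
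\begin{itemize}
\item[(a)] If $(i\succ j)\psi\in\Gamma_t$, then $\psi\in B_j^t$, $\U_j^\omega\psi\notin\Gamma_t$, and $\lev(t,i,\psi)\geq\lev(t,j,\psi)+1$, where $\infty+1=\infty$. This follows from $\ax{CMP1}$, $\ax{CMP\omega}$ and $\ax{CMPn}$.
\item[(b)] If $\psi\in B_j^t$ and $\lev(t,i,\psi)>\lev(t,j,\psi)$, then $(i\succ j)\psi\in\Gamma_t$. Here $\lev(t,j,\psi)$ is finite, and we use $\ax{UYC0}$ or $\ax{UYC}$ according as it is zero or positive.
\end{itemize}
For each $n\in\N^+$, the set of positions with $\lev\geq n$ is closed. For (L2) use $\ax{DISTU}$, for (L3) use $\ax{4^*}$ and symmetry, and for (L4) use (b) with $i$ and $j$ exchanged. Hence the intersection $S_0$ of these sets, on which $\lev=\infty$, is closed too.

\smallskip\noindent\emph{Step 2: layering the remaining positions.}
For a set $S$ of positions, let $F(S)$ be the least closed set that contains
\begin{itemize}
\item every $(t,i,\psi)$ with $\U_i^\omega\psi\in L(t)$, and
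\item every $(t,i,\psi)$ such that $(i\succ j)\psi\in L(t)$ and $(t,j,\psi)\in S$ for some $j$.
\end{itemize}
The operator $F$ is monotone, and $F(S_0)\subseteq S_0$ by $\ax{DEG}$, (a), and the closedness of $S_0$. So the sets $S_{n+1}:=F(S_n)$ decrease, and they stabilize at a set $S_\infty=F(S_\infty)$.

List $F(S_\infty)$ in the order in which its members are generated. The result is a ladder. Indeed, generators of the first kind meet (L1). Those of the second kind meet (L5), because $S_\infty$ is exactly the set being listed. All further entries meet (L2), (L3) or (L4). By \eqref{eq:chart} and $\ax{LAD}$ we obtain the forward direction of
\begin{equation}\label{eq:ideal}
(t,i,\psi)\in S_\infty\iff\U_i^\omega\psi\in\Gamma_t .
\end{equation}
The backward direction holds by the definition of $F$.

\smallskip\noindent\emph{Step 3: assigning degrees.}
Choose $\ell\geq\ell_0$ that bounds all finite values of $\lev$, and define
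\[
\delta_i^t(\psi):=
\begin{cases}
\lev(t,i,\psi)&\text{if }(t,i,\psi)\notin S_0,\\
\ell+1+n&\text{if }(t,i,\psi)\in S_n\setminus S_{n+1},\\
\omega&\text{if }(t,i,\psi)\in S_\infty .
\end{cases}
\]
For $1\leq m\leq\ell$, the positions with $\delta\geq m$ are those with $\lev\geq m$. For $m=\ell+1+n$ they form $S_n$. All these sets are closed. Closure under (L2) gives (C1), closure under (L3) gives (T2), and closure under (L4) gives
\begin{equation}\label{eq:weak}
(j\succeq i)\psi\in\Gamma_t\ \Longrightarrow\ \delta_j^t(\psi)\geq\delta_i^t(\psi).
\end{equation}
Condition (C2) follows from $\ax{KYU}$, and (C3) from $\ax{NE}$ and $\ax{DISTU}$. By $\ax{UYK}$, $\delta_i^t$ vanishes outside $B_i^t$. The type conditions for Boolean connectives and $\K_i$ are immediate. The condition for $\U_i^n$ holds because $n\leq\ell$, and that for $\U_i^\omega$ is \eqref{eq:ideal}.

Finally, consider comparisons. Suppose $(i\succ j)\psi\in\Gamma_t$, so that $\psi\in B_j^t$. If $\lev(t,j,\psi)$ is finite, then (a) gives $\delta_i^t(\psi)>\delta_j^t(\psi)$. Otherwise (a) and \eqref{eq:ideal} show that $(t,j,\psi)\in S_n\setminus S_{n+1}$ for some $n$. Then $(t,i,\psi)\in F(S_n)=S_{n+1}$, and again $\delta_i^t(\psi)>\delta_j^t(\psi)$. Conversely, suppose that $\psi\in B_j^t$ and $(i\succ j)\psi\notin\Gamma_t$. Then $(j\succeq i)\psi\in\Gamma_t$, and \eqref{eq:weak} excludes $\delta_i^t(\psi)>\delta_j^t(\psi)$. So $T$ is a type tree.
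\end{proof}

\begin{theorem}[Completeness for $\SCL$]\label{thm:complete}
For every $\Lambda$, a formula of $\CELU$ is valid over graded models iff it is a theorem of $\SCL$.
\end{theorem}

\begin{proof}
Soundness is Theorem~\ref{thm:sound}. If $\phi$ is not a theorem, then $\neg\phi$ is consistent. It has a type tree by Lemma~\ref{lem:exist} and a graded model by Lemma~\ref{lem:truth}.
\end{proof}

The theorem extends at once to finite sets of premises. Over graded models it cannot extend to all infinite sets, by \cite[Proposition~2.6]{wei2026}. The only obstacle is the standard scale.

\begin{corollary}[Strong completeness over arbitrary scales]\label{cor:strong}
We have $\Sigma\vdash_\SCL\phi$ iff, in every degree model over every scale, $\phi$ holds at each world where $\Sigma$ holds.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{thm:sound}. If $\Sigma\nvdash_\SCL\phi$, then every finite subset of $\Sigma\cup\{\neg\phi\}$ has a standard degree model, by Theorem~\ref{thm:complete} and Lemma~\ref{lem:repr}.

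Regard degree models as first-order structures with a sort of worlds and a sort of degrees. Use a constant for each member of $\N\cup\{\omega\}$ and a function symbol for each map $d_i(\cdot,\psi)$. Up to isomorphism, degree models form an elementary class. Its axioms say that the degrees are linearly ordered with least element $0$ and greatest element $\omega$, and that each $n+1$ immediately succeeds $n$. They also say that $R_i$ is an equivalence relation on whose classes $d_i$ is constant, that (C1) and (C2) hold, and that $d_i(\cdot,\lambda)\geq1$ for $\lambda\in\Lambda$. The truth clauses translate each formula of $\CELU$ into this language. First-order compactness now gives a pointed degree model of $\Sigma\cup\{\neg\phi\}$.
\end{proof}

\begin{corollary}\label{cor:one}
If $|I|=1$, then $\SCU^-$ extended by $\ax{DISTU_\omega}$, $\ax{5^*_\omega}$ and $\ax{IRREF}$ is sound and weakly complete.
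\end{corollary}

\begin{proof}
Soundness follows from Proposition~\ref{prop:derived} and Theorem~\ref{thm:sound}. The proof of Lemma~\ref{lem:exist} used $\ax{LAD}$ only for the forward direction of \eqref{eq:ideal}. With one agent, prove that direction by induction along the ladder. Case (L1) is immediate, (L2) uses $\ax{DISTU_\omega}$, and (L3) uses $\ax{5^*_\omega}$. In case (L4) the entry repeats an earlier one, and $\ax{IRREF}$ excludes (L5).
\end{proof}

We turn to decidability. The following lemma bounds the numbers that an algorithm has to consider.

\begin{lemma}[Small models]\label{lem:small}
If $\phi_0$ is satisfiable, then it has a small type tree. In particular, it has a graded model with at most $\nu^h$ worlds.
\end{lemma}

\begin{proof}
Each world $w$ of a model determines a type: $X$ contains the members of $C$ true at $w$, $B_i$ contains those that $i$ knows at $w$, and $\delta_i$ is $\deg_i(w,\cdot)$ restricted to $C$. Start at a world satisfying $\phi_0$. For each pair $(i,\psi)$ required by (T3), choose an $R_i$-related world falsifying $\psi$. This gives a type tree.

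Let $x_1<\dots<x_m$ be the finite values above $\ell_0$ that occur anywhere in the tree. Then $m\leq\nu^{h+1}$. Replace each $x_n$ by $\ell_0+n$. This preserves the order among the values, and their order relative to $0,\dots,\ell_0$ and $\omega$. The conditions on type trees depend on nothing else about the values, so the result is a small type tree. The last assertion follows from Lemma~\ref{lem:truth}.
\end{proof}

As a decision problem, $\vdash_\Lambda$ asks whether $X\vdash_\Lambda\psi$ for a given finite set $X$ and formula $\psi$. The \emph{Horn fragment for knowing why} is the set $\mathrm{Horn}_\Lambda$ of valid formulas of the form
\[
\U_i^1\psi_1\wedge\dots\wedge\U_i^1\psi_m\to\U_i^1\psi\qquad(m\geq0),
\]
where $\psi_1,\dots,\psi_m,\psi$ are arbitrary formulas of $\CELU$.

\begin{theorem}[Decidability and complexity of the full logic]\label{thm:decide}
Let level indices be written in binary.
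\begin{enumerate}
\item For every $\Lambda$, satisfiability for $\CELU$ is decidable in polynomial space with polynomially long queries to an oracle for $\vdash_\Lambda$. The same holds with an oracle for $\mathrm{Horn}_\Lambda$. Hence $\CELU$ is decidable if $\vdash_\Lambda$ is, and it is decidable iff $\mathrm{Horn}_\Lambda$ is.
\item If $\vdash_\Lambda$ is in PSPACE and $|I|\geq2$, then satisfiability and validity are PSPACE-complete.
\item If $\vdash_\Lambda$ is in coNP, then satisfiability is NP-complete for $|I|=1$. For arbitrary $I$, it is then NP-complete under each fixed bound on modal depth.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:truth} and~\ref{lem:small}, it suffices to decide whether a small type tree exists. A small type takes polynomially many bits, since $\log(\ell_0+\nu^{h+1})$ is polynomial in the length of $\phi_0$. All conditions on a type can be checked in polynomial time, except (C3), which takes at most $|J|\cdot|C|$ queries to $\vdash_\Lambda$.

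(1) Define a recursive test whose inputs are a small type, a depth $n$, and the agent on the incoming edge, if there is one. At depth $h$ the test accepts. At a smaller depth it runs through the pairs $(i,\psi)$ specified in (T3). For each pair it searches the small types for one that has the same $(B_i,\delta_i)$, omits $\psi$ from $X$, and passes the test at depth $n+1$ with incoming agent $i$. It accepts iff all these searches succeed. A small type tree exists iff some small type containing $\phi_0$ passes the test at depth $0$. The recursion has at most $h+1$ levels, each using polynomial space.

For the second oracle, replace (C3) by the requirement that $\delta_i(\psi)\geq1$ whenever
\[
\bigwedge\{\U_i^1\phi\mid\phi\in C,\ \delta_i(\phi)\geq1\}\to\U_i^1\psi\ \in\ \mathrm{Horn}_\Lambda .
\]
This implies (C3), by the soundness of $\ax{NE}$ and $\ax{DISTU}$. It holds for the types of actual worlds, and the renumbering in Lemma~\ref{lem:small} preserves it. So the modified algorithm is also correct. Conversely, a decision procedure for $\CELU$ decides $\mathrm{Horn}_\Lambda$.

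(2) The upper bound follows from (1). Satisfiability for S5 with two agents is PSPACE-complete \cite{halpern1992}. Every S5 model becomes a degree model when all values are set to $2$. So a formula whose only modalities are $\K_a$ and $\K_b$ is satisfiable in our sense iff it is satisfiable in S5. This gives hardness, and PSPACE is closed under complement.

(3) With one agent, (T3) allows only the root to have children. With $h$ fixed, $\nu^h$ is polynomial. In both cases we can guess an entire small type tree. For each $t,i,\psi$ with $\delta_i^t(\psi)=0$, we also guess a certificate for the non-derivability that (C3) requires. Verification takes polynomial time. Hardness is inherited from propositional logic.
\end{proof}

\begin{corollary}
Let $\Lambda$ be empty, or the set of all instances of tautologies, or the set of all instances of $\phi\wedge\psi\to\phi$ and $\phi\wedge\psi\to\psi$. Then satisfiability for $\CELU$ is NP-complete if $|I|=1$ and PSPACE-complete otherwise.
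\end{corollary}

\begin{proof}
We check that $\vdash_\Lambda$ is in coNP. For empty $\Lambda$, closure under modus ponens produces only subformulas of the premises and takes polynomial time. For all tautologies, $\vdash_\Lambda$ is classical consequence with modal formulas treated as atoms.

In the third case, given $X$ and $\psi$, let $S$ be the set of subformulas of $X\cup\{\psi\}$. Let $Y\subseteq S$ be the closure of $X\cup(\Lambda\cap S)$ under modus ponens and passage from a conjunction to its conjuncts. This set is computable in polynomial time, and all its members are derivable from $X$. We show that $Y\cup\Lambda$ is closed under modus ponens. Let $\phi\to\chi$ and $\phi$ belong to it. If $\phi\to\chi\in Y$, then $\phi\in S$, so $\phi\in Y$ and $\chi\in Y$. If $\phi\to\chi\in\Lambda$, then $\phi$ is a conjunction with conjunct $\chi$. No member of $\Lambda$ is a conjunction, so $\phi\in Y$ and again $\chi\in Y$. Since $\psi\in S$, it follows that $X\vdash_\Lambda\psi$ iff $\psi\in Y$.
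\end{proof}

\begin{remark}
Decidability of $\vdash_\Lambda$ is the level-$1$ case of the effectiveness assumption in \cite[Section~4]{wei2026}, read in the full language. Indeed, application performs modus ponens and preserves positive grades, while $+$ and $!$ explain no new formulas. In the bounded languages $\CELU^\kappa$, where $\kappa\geq2$, degrees are capped at $\kappa$. Lemmas~\ref{lem:repr}, \ref{lem:extend} and~\ref{lem:truth} and the algorithm apply to them with values in $\{0,\dots,\kappa\}$, and no renumbering is needed. So the complexity bounds also hold for each bounded fragment.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Ideal understanding is defined by infinitely many conditions, but every valid formula about it has a finite proof. The ladder axioms replace the infinitary rule for this purpose, and with two or more agents no axioms of bounded depth can replace them over the same rules. For the usual choices of self-evident tautologies, unbounded levels, ideal understanding and comparison together leave the complexity of S5 unchanged.

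Two questions remain. Theorem~\ref{thm:depth} keeps the rules fixed, so it leaves open whether finitely many schemas suffice in the presence of further finitary rules. Our constructions also rely on a formula reaching only finitely many steps from the actual world. Common knowledge can force infinite chains of comparisons, and it would be interesting to know which principle should then take the place of finite ladders.

\end{document}
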